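# Sharp rates in private distributed functional data analysis with rough curves and unknown designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a mean function, and of the coefficients of a varying coefficient model, from discretely observed curves held by servers with different sample sizes and privacy budgets. Existing minimax rates require every curve to be as smooth as the mean. We allow curves of any regularity $\gamma\in(0,1)$ and an unknown sampling density that is only bounded above and below. The regularity does not affect the non-private terms of the rate, but it creates a phase transition in the cost of privacy. For an $\alpha$-smooth mean, the private dense term is parametric if $\gamma>1/2$, gains a squared logarithm at $\gamma=1/2$, and has exponent $2\alpha/(2\alpha+1-2\gamma)$ if $\gamma<1/2$. Under concentrated differential privacy and symmetric noise, our bounds for the mean match up to constants for every configuration of servers, over all interactive protocols. Approximate privacy and asymmetric sub-Gaussian noise each cost one logarithmic factor, in the private terms only. For varying coefficient models we obtain rates polynomially faster than those previously stated to be optimal.

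*Keywords:* Differential privacy; Federated learning; Functional mean estimation; Rough sample paths; Varying coefficient model.

## 1 Introduction

Longitudinal measurements on patients, households or devices are naturally modelled as noisy samples of random curves. They are also sensitive, and are often held by institutions that cannot pool them. Differential privacy (DP; Dwork et al., 2006) specifies what such institutions may release, and minimax theory measures the accuracy lost by complying.

Xue, Lin and Yu (2024) studied this loss under federated DP (FDP). Suppose that $S$ servers hold $n$ curves each, every curve is observed at $m$ random points, and the mean has smoothness $\alpha>1$. Their rate for the squared $L^2$ error is, up to logarithmic factors,

$$
(Snm)^{-\frac{2\alpha}{2\alpha+1}}+(Sn^2m\epsilon^2)^{-\frac{\alpha}{\alpha+1}}+(Sn)^{-1}+(Sn^2\epsilon^2)^{-1}. \tag{1}
$$

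They also give an extension to the varying coefficient model (VCM). Cai, Chakraborty and Vuursteen (2024b) settled mean estimation for heterogeneous servers up to logarithmic factors. Cai and Li (2026) showed that, under concentrated DP, interaction and data reuse cannot improve (1).

The upper bounds in this literature assume that each curve lies in a fixed $\alpha$-smooth ball and that the sampling density is smooth or uniform. Individual curves, however, are often much rougher than their average. We show that (1) is then no longer the right rate, and we find the rate that replaces it. Appendix A discusses related work and the origin of our tools.

### 1.1 List of contributions

We treat mean and VCM estimation in one model, and prove upper and lower bounds in terms of one explicit quantity (Theorems 1 and 2). Table 1 gives the homogeneous case.

For the mean, the rate has an elbow at curve regularity $\gamma=1/2$. Below the elbow, the private term is nonparametric however densely the curves are sampled. Above it, (1) holds for every $\alpha>1/2$, without smoothness of the sampling density. Under concentrated DP and symmetric noise there is no logarithmic gap, even for heterogeneous servers (Corollary 1).

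For the VCM, we improve both sparse terms of Xue et al. (2024) by powers of the dimension and remove both dense terms. The improvement holds under their own assumptions, in a polynomial range of dimensions, and is optimal up to logarithms (Corollary 2). Their VCM lower bound therefore cannot hold as stated; Section 5 explains why.

**Table 1.** Homogeneous rates with $d$ covariates ($d=1$ for the mean). Here $N=Sn/d$, $N_\epsilon=Sn^2\epsilon^2/d^2$, $\mathsf a=(mN)^{-2\alpha/(2\alpha+1)}$ and $\mathsf b=(mN_\epsilon)^{-\alpha/(\alpha+1)}$. Conditions are in Corollaries 1 and 2.

| Problem | Earlier rate, up to logarithms | This paper |
|---|---|---|
| Mean, $\gamma>1/2$ | $\mathsf a+\mathsf b+N^{-1}+N_\epsilon^{-1}$, for $\alpha$-smooth curves | $\mathsf a+\mathsf b+N^{-1}+N_\epsilon^{-1}$ |
| Mean, $\gamma=1/2$ | not covered | $\mathsf a+\mathsf b+N^{-1}+N_\epsilon^{-1}\log^2(e+N_\epsilon)$ |
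| Mean, $\gamma<1/2$ | not covered | $\mathsf a+\mathsf b+N^{-1}+N_\epsilon^{-2\alpha/(2\alpha+1-2\gamma)}$ |
| VCM, no functional noise | $d^{\frac1{2\alpha+1}}\mathsf a+d^{\frac1{\alpha+1}}\mathsf b+N^{-1}+N_\epsilon^{-1}$ | $\mathsf a+\mathsf b$ |
| VCM with functional noise | not covered | as in the first three rows |

### 1.2 Notation

We identify $[0,1)$ with the circle $\mathbb T$ and write $|x-y|$ for circular distance. The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or $L^2(\mathbb T)$ norm, according to its argument. Put $\operatorname{clip}_R(z)=z\min\{1,R/\|z\|\}$ and $[n]=\{1,\dots,n\}$. Orlicz norms are written $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$.

The Fourier basis is $\phi_1=1$, $\phi_{2\ell}(x)=\sqrt2\cos(2\pi\ell x)$, $\phi_{2\ell+1}(x)=\sqrt2\sin(2\pi\ell x)$. Block $j\ge0$ is the vector $\Phi_j=(\phi_\ell)_{2^j\le\ell<2^{j+1}}$, so $\|\Phi_j(x)\|^2=2^j$. For $\beta:\mathbb T\to\mathbb R^d$, let $\beta_{[j]}=\int\beta\Phi_j^\top$. Let $P_t$ be the projection onto the blocks $j<t$.

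Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $(\alpha,\gamma,L)$ of Section 3.1.

## 2 Differential privacy notions and minimax risks

Server $s\in[S]$ holds a dataset $D_s$ of $n_s$ records. A record contains everything observed on one curve. A *protocol* is a finite sequence of public messages, each drawn by one server from a Markov kernel given the earlier messages and its whole dataset. The speaker may depend on the past and on public randomness. Write $Q(\cdot\mid D)$ for the law of the complete transcript $Z$.

**Definition 1.** Let $\epsilon_s\in(0,1]$ and $\delta_s\in[0,1)$. In each condition below, $s$ is arbitrary and $D,D'$ are any datasets differing in one record of server $s$.

1. The protocol is $(\boldsymbol\epsilon,\boldsymbol\delta)$-FDP if $Q(A\mid D)\le e^{\epsilon_s}Q(A\mid D')+\delta_s$ for all events $A$.
2. It is $\boldsymbol\epsilon$-zFDP (zero-concentrated FDP) if the Rényi divergence of each order $a>1$ between $Q(\cdot\mid D)$ and $Q(\cdot\mid D')$ is at most $a\epsilon_s^2/2$.

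Central DP is the case $S=1$, and local DP is the case $n_s\equiv1$. The protocols of Xue et al. (2024), which use a fresh batch in each round, form a subclass of the first kind. Our algorithm uses fresh batches, while our lower bounds allow data reuse.

We use three facts from Bun and Steinke (2016).

- Adding standard Gaussian noise to a statistic of Euclidean sensitivity $\epsilon$ gives the Rényi bound $a\epsilon^2/2$.
- This bound implies $(\epsilon^2/2+\epsilon\sqrt{2\log(1/\delta)},\delta)$-DP.
- It also implies Kullback–Leibler divergence at most $k^2\epsilon^2/2$ when $k$ records change.

The minimax risk is $\inf_Q\inf_{\widetilde\beta}\sup\mathbb E\|\widetilde\beta(Z)-\beta^*\|^2$, with the supremum over the model below.

## 3 Estimation with FDP and rough curves

### 3.1 Problem setup

For $s\in[S]$, $i\in[n_s]$ and $k\in[m]$, the observations follow

$$
Y_k^{(s,i)}=G^{(s,i)\top}\beta^*(X_k^{(s,i)})+U^{(s,i)}(X_k^{(s,i)})+\xi_k^{(s,i)},\qquad G^{(s,i)}\in\mathbb R^d. \tag{2}
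$$

Mean estimation is the case $d=1$, $G=1$. We drop the index $(s,i)$ when discussing one record.

Fix $\alpha>1/2$, $\gamma\in(0,1)$ and $L\ge3$. The parameters $\tau\in[0,1]$ and $\kappa\ge1$ below may vary with the sample sizes. These five parameters are known, and all distributions are unknown.

**Assumption 1 (Design).** The points $X_k^{(s,i)}$ are i.i.d. with a density $f$ satisfying $1/L\le f\le L$. The vectors $G^{(s,i)}$ are i.i.d., independent of the points, and take values in $\{\|G\|^2\le Ld\}$. The eigenvalues of $\Sigma=\mathbb EGG^\top$ lie in $[1/L,L]$, and $\mathbb E(G^\top u)^4\le L^2\kappa\|u\|^4$ for all $u$.

The last condition always holds with $\kappa=d$. For sub-Gaussian covariates it holds with $\kappa=1$ and a suitable $L$.

**Assumption 2 (Signal and noise).** (a) $\sum_j2^{2\alpha j}\|\beta^*_{[j]}\|^2\le L^2$, and $\beta^*$ equals its Fourier series.

(b) The measurable processes $U^{(s,i)}$ and the errors $\xi^{(s,i)}_k$ are centred, mutually independent, and independent of the design. They need not be identically distributed. For all $x,y$,

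$$
\|U(x)\|_*\le L\tau,\qquad\|U(x)-U(y)\|_*\le L\tau|x-y|^\gamma,\qquad\|\xi_k\|_*\le L.
$$

In the *symmetric class*, $\|W\|_*=(\mathbb EW^2)^{1/2}$, and each $U$ and $\xi_k$ has the same law as its negative. In the *sub-Gaussian class*, $\|W\|_*=\|W\|_{\psi_2}$ and no symmetry is assumed.

For example, the Brownian bridge belongs to both classes with $\gamma=1/2$ and $\tau=1$.

An *allocation* is an array $w_{sj}\ge0$ with $\sum_jw_{sj}\le1$ for each $s$. It divides the budget of each server among the blocks. Define

$$
v_j=\tau^22^{-2\gamma j}+\frac{2^j}m,\qquad I_j(w)=\sum_s\Big(\frac{n_s}d\wedge\frac{w_{sj}n_s^2\epsilon_s^2}{d^22^j}\Big),\qquad V_J=\min_w\sum_{j<J}\frac{v_j}{I_j(w)}.
$$

Here $v_j$ is the noise level of one curve in block $j$, and $I_j(w)$ is the effective sample size for that block. The sequence $V_J$ increases from $V_0=0$ to infinity. With $N=\sum_sn_s/d$ and $N_\epsilon=\sum_sn_s^2\epsilon_s^2/d^2$, put

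$$
\mathcal R(\boldsymbol\epsilon)=\min_{J\ge0}\{2^{-2\alpha J}+V_J\},\qquad
\overline{\mathcal R}(\boldsymbol\epsilon)=1\wedge\{\mathcal R(\boldsymbol\epsilon)+(\kappa^2/N_\epsilon)^{2\alpha}\}. \tag{3}
$$

### 3.2 Spacing-weighted gradients

An equally weighted gradient carries the Fourier coefficients of $fU$, which can decay slowly when $f$ is rough. We avoid this by weighting each measurement by its spacing.

Order $X_1,\dots,X_m$ around the circle, breaking ties by index. Let $\mathcal A_k$ be the arc from $X_k$ to its successor, and let $h_k$ be its length. The arcs partition $\mathbb T$. With the constant $C_A$ from Lemma 4, set

$$
\omega_k=h_k\,\mathbf 1\Big\{\sum_{k'}h_{k'}^3\le C_Am^{-2}\Big\}.
$$

Call block $j$ *dense* if $2^j\le m$, and *sparse* otherwise. Let $\Lambda=1$ in the symmetric class and $\Lambda=\log(e+N_\epsilon)$ in the sub-Gaussian class. Put $\eta_t=2^{-\alpha t}$.

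At stage $t$, given a current estimate $\beta$, form the residuals $\rho_k=Y_k-G^\top\beta(X_k)$. With a large constant $K$, define for dense $j$

$$
y_j=\operatorname{clip}_{R_j}\Big(\sum_k\omega_k\rho_k\Phi_j(X_k)\Big),\qquad R_j^2=K^2(\Lambda v_j+\kappa\eta_t^2).
$$

For sparse $j$, put $M^2=K^2(\Lambda+\kappa2^t\eta_t^2)$ and define

$$
y_j=\sum_k\omega_k\operatorname{clip}_M(\rho_k)\Phi_j(X_k),\qquad R_j^2=8\pi(1+C_A^{1/2})M^22^j/m.
$$

With these two clipping rules, the total bias does not grow with the number of blocks (Lemma 7).

### 3.3 Federated private estimation

Let $\widetilde{\boldsymbol\epsilon}=\boldsymbol\epsilon/\sqrt\Lambda$. In the algorithm and its analysis, $I_j$, $V_J$ and $\overline{\mathcal R}$ are evaluated at $\widetilde{\boldsymbol\epsilon}$. The constants $\lambda,T,C_0,c_0,K,\theta$ are fixed in Appendix B.1.

Let $J$ be the largest integer with $2^J\le\theta\overline{\mathcal R}^{-1/(2\alpha)}$. If $J\le0$, the estimator is zero. Otherwise let $w^*$ attain $V_J$, and for $j<J$ set

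$$
w_{sj}=\begin{cases}w^*_{sj}/2+2^{-(J-j)/2}/8,&j\text{ dense},\\2^{j-J}/8,&j\text{ sparse},\end{cases}
\qquad a_{sj}=1\wedge\frac{w_{sj}n_s\widetilde\epsilon_s^{\,2}}{d2^j}.
$$

Then $w$ is an allocation. Writing $I_j=I_j(w)$, we have $\sum_sn_sa_{sj}=dI_j$.

Stage $t\in[J]$ uses $Tb_t$ batches of records, where $b_t=\lceil2\alpha+1\rceil(J-t+1)$. All batches are disjoint and are chosen without looking at the data. Each batch $\mathcal B$ of stage $t$ must satisfy

$$
W_j(\mathcal B):=\sum_{(s,i)\in\mathcal B}a_{sj}\ge p_t\,dI_j/2\quad(j<t),\qquad p_t=c_02^{-(J-t+1)/16}. \tag{4}
$$

The proof shows that such batches exist.

**Algorithm 1.** Start from $\beta=0$. For $t=1,\dots,J$, perform the following step $T$ times.

1. Take $b_t$ unused batches of stage $t$. For each batch $\mathcal B$, each server $s$ releases
$$
Z_{sj}=\sum_{i:(s,i)\in\mathcal B}G^{(s,i)}y_j^{(s,i)\top}+\sigma_{sj}\mathcal N_{sj}\quad(j<t),\qquad\sigma_{sj}^2=\frac{4LdR_j^2}{w_{sj}\epsilon_s^2},
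$$
where the $\mathcal N_{sj}$ are fresh $d\times2^j$ standard Gaussian matrices.
2. For each batch, form the candidate function whose block $j<t$ is $\sum_sa_{sj}Z_{sj}/W_j(\mathcal B)$ and whose other blocks vanish.
3. Around each candidate, find the smallest ball containing more than half of the candidates. Let $\widehat\nabla$ be a candidate with the least such radius.
4. Replace $\beta$ by $\beta+\operatorname{clip}_{C_0\eta_t}(\widehat\nabla/\lambda)$.

Return the final $\beta$ as $\widetilde\beta$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with either noise class. Suppose that $\kappa\,\overline{\mathcal R}(\widetilde{\boldsymbol\epsilon})^{1-1/(2\alpha)}\le1$, which is automatic if $\kappa=1$.*

1. *Algorithm 1 is $\boldsymbol\epsilon$-zFDP. If all $\delta_s>0$ and it is run with $\epsilon_s/\{2\sqrt{\log(e/\delta_s)}\}$ in place of $\epsilon_s$, it is $(\boldsymbol\epsilon,\boldsymbol\delta)$-FDP.*
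2. *Run with budgets $\boldsymbol\epsilon$, it satisfies*
$$
\mathbb E\|\widetilde\beta-\beta^*\|^2\lesssim\overline{\mathcal R}(\boldsymbol\epsilon/\sqrt\Lambda).
$$

### 3.4 Optimality and minimax lower bounds

**Theorem 2.** *Fix any law of $G$ allowed by Assumption 1, and let $f=1$ and $\xi_k\sim N(0,1)$. There is a Gaussian process $U$ in both noise classes such that the following bounds hold for every estimator. The suprema are over Assumption 2(a).*

1. *Under $\boldsymbol\epsilon$-zFDP,*
$$
\sup_{\beta^*}\mathbb E\|\widetilde\beta-\beta^*\|^2\gtrsim\mathcal R(\boldsymbol\epsilon)\vee(1+dN_\epsilon)^{-2\alpha}.
$$
2. *Under $(\boldsymbol\epsilon,\boldsymbol\delta)$-FDP, $\sup_{\beta^*}\mathbb E\|\widetilde\beta-\beta^*\|^2\gtrsim\mathcal R(\boldsymbol\epsilon)$, provided that*
$$
\delta_s\log(e/\delta_s)\le d^{-1}n_s^{1/2}\epsilon_s^2\,\mathcal R(\boldsymbol\epsilon)^{1/(2\alpha)}\quad\text{for all }s. \tag{5}
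$$

To make the rate explicit, let $\Pi_\gamma(0)=0$ and, for $x>0$,

$$
\Pi_\gamma(x)=\begin{cases}x,&\gamma>1/2,\\x\log^2(e+1/x),&\gamma=1/2,\\x^{2\alpha/(2\alpha+1-2\gamma)},&\gamma<1/2.\end{cases}
$$

**Proposition 3.**

1. *(Homogeneous design.) If $n_s\equiv n$ and $\epsilon_s\equiv\epsilon$, then*
$$
\mathcal R\asymp1\wedge\Big\{(mN)^{-\frac{2\alpha}{2\alpha+1}}+(mN_\epsilon)^{-\frac\alpha{\alpha+1}}+\frac{\tau^2}N+\Pi_\gamma\Big(\frac{\tau^2}{N_\epsilon}\Big)\Big\}.
$$
2. *(Heterogeneous design.) Put $\bar I(r)=\sum_s\{n_s/d\wedge n_s^2\epsilon_s^2/(d^2r)\}$. If $\gamma>1/2$ or $\tau=0$, then*
$$
\mathcal R\asymp1\wedge\Big[\frac{\tau^2}{\bar I(1)}+\min_{r\ge1}\Big\{r^{-2\alpha}+\frac r{m\bar I(r)}\Big\}\Big].
$$
3. *If $\kappa=1$, and either $\tau=1$ or $m\le N_\epsilon^{2\alpha+1}$, then $\overline{\mathcal R}\asymp\mathcal R$.*

## 4 Functional mean estimation with FDP

**Corollary 1.** *Let $d=1$ and $G=1$.*

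1. *For all $S$, $m$, $(n_s,\epsilon_s)_s$ and $\tau$, the minimax risk over the symmetric class under $\boldsymbol\epsilon$-zFDP is of order $\mathcal R(\boldsymbol\epsilon)+(1+N_\epsilon)^{-2\alpha}$. For homogeneous servers and $\tau=1$, this order is*
$$
1\wedge\Big\{(Snm)^{-\frac{2\alpha}{2\alpha+1}}+(Sn^2m\epsilon^2)^{-\frac\alpha{\alpha+1}}+\frac1{Sn}+\Pi_\gamma\Big(\frac1{Sn^2\epsilon^2}\Big)\Big\}.
$$
2. *Let $\tau=1$, and let $\delta_s>0$ satisfy (5). The minimax risk over the sub-Gaussian class under $(\boldsymbol\epsilon,\boldsymbol\delta)$-FDP lies between $c\mathcal R(\boldsymbol\epsilon)$ and $C\mathcal R(\boldsymbol\epsilon')$, where*
$$
\epsilon_s'^2=\epsilon_s^2/\{\log(e/\delta_s)\log(e+N_\epsilon)\}.
$$
*For suitable $L$ and $\gamma>1/2$, this class contains the mean model of Xue et al. (2024).*

Rough curves move the phase boundaries. Take $\tau=1$ and $\gamma<1/2$. The transition between the private sparse and private dense regimes occurs at $m\asymp N_\epsilon^{(1+2\gamma)/(2\alpha+1-2\gamma)}$, instead of $N_\epsilon^{1/\alpha}$. For dense data, privacy is free when $n\epsilon^2\gtrsim(Sn)^{(1-2\gamma)/(2\alpha)}$, instead of $n\epsilon^2\gtrsim1$. For instance, under local DP with $\epsilon=1$, $\alpha=2$ and $\gamma=1/4$, no sampling frequency gives a rate better than $S^{-8/9}$, whereas (1) reaches $S^{-1}$.

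For $\gamma>1/2$ and $\tau=1$, Proposition 3.2 agrees with the one-round heterogeneous lower bound in Theorem 5 of Xue et al. (2024).

## 5 Varying coefficient model estimation with FDP

The VCM of Xue et al. (2024, Assumptions 1 and 3) has $\alpha>1$, $U=0$, sub-Gaussian errors, and a smooth density bounded above and below. Its covariates have bounded entries and a well-conditioned $\Sigma$. Each coordinate of $\beta^*$ lies in a fixed Sobolev ball. So does $G^\top\beta^*$ almost surely, and this function is also uniformly bounded. Call this class $\mathcal P_0$, with the bounds on the covariate entries and errors taken to be at least 2. We write $d$ for the total number of covariates.

**Corollary 2.**

1. *Let $\kappa=1$, and suppose that $\tau=1$ or $m\le N_\epsilon^{2\alpha+1}$. For every $d$ and every configuration of servers, the minimax risk over the symmetric class under $\boldsymbol\epsilon$-zFDP is of order $\mathcal R(\boldsymbol\epsilon)$.*
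2. *Consider homogeneous servers, with $\delta>0$ satisfying (5) for $\tau=0$. Put*
$$
\mathcal R_0(x)=(mN)^{-\frac{2\alpha}{2\alpha+1}}+(mx)^{-\frac\alpha{\alpha+1}},\qquad N'=\frac{N_\epsilon}{\log(e/\delta)\log(e+N_\epsilon)}.
$$
*Suppose that $(d^2/N')^{2\alpha}\le\mathcal R_0(N')\le cd^{-2}$ for a sufficiently small constant $c$. Then the minimax risk over $\mathcal P_0$ under $(\boldsymbol\epsilon,\boldsymbol\delta)$-FDP is $\gtrsim\mathcal R_0(N_\epsilon)$ and $\lesssim\mathcal R_0(N')$.*

As an example, take $S=1$, $\epsilon=1/2$, $m=n$, $\delta=n^{-3}$ and $d\le n^{1/4}$. For large $n$ the conditions of part 2 hold, and the minimax risk is of order $(d/n^2)^{2\alpha/(2\alpha+1)}\le n^{-7/6}$. Theorem 7 of Xue et al. (2024) asserts a lower bound of at least order $d/n$ in this case.

Two steps in the proof of that theorem account for the conflict. Its dense construction gives each curve one response, although the model supplies $m$ responses with independent errors. In addition, its priors are shrunk by a factor $1/d$ without their Fisher information being multiplied by $d^2$.

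## 6 Conclusions

The cost of privacy for functional data depends on the regularity of the individual curves, with a threshold at Brownian regularity. It does not depend on the smoothness of the sampling density.

Several questions remain open. Our algorithm is not adaptive to $(\alpha,\gamma,\tau)$, and $m$ is common to all servers. We have not determined the exact logarithmic factors under approximate DP or asymmetric noise. For the VCM with growing $d$, our bounds need not match when $\kappa$ is large, or when $\tau$ is very small and $m>N_\epsilon^{2\alpha+1}$.

## References

Aumüller, M., Lebeda, C. J., Nelson, B. and Pagh, R. (2024). PLAN: variance-aware private mean estimation. *Proc. Privacy Enhancing Technologies*.

Biswas, S., Dong, Y., Kamath, G. and Ullman, J. (2020). CoinPress: practical private mean and covariance estimation. *NeurIPS*.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.

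Cai, T. T., Chakraborty, A. and Vuursteen, L. (2024a). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755.

Cai, T. T., Chakraborty, A. and Vuursteen, L. (2024b). Optimal federated learning for functional mean estimation under heterogeneous privacy constraints. arXiv:2412.18992.

Cai, T. T. and Li, Y. (2026). A van Trees lower bound for fully interactive differentially private federated learning. arXiv:2605.19813.

Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39, 2330–2355.

Chen, H., Chen, Y.-W., Song, Q. and Awan, J. (2026). On the order of privacy and smoothing in functional mean estimation. arXiv:2611.09799.

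Chen, X., Wu, Z. S. and Hong, M. (2020). Understanding gradient clipping in private SGD: a geometric perspective. *NeurIPS*.

Dagan, Y., Jordan, M. I., Yang, X., Zakynthinou, L. and Zhivotovskiy, N. (2024). Dimension-free private mean estimation for anisotropic distributions. arXiv:2411.00775.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Gallagher, P. X. (1967). The large sieve. *Mathematika* 14, 14–20.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* 17.

Kassi, O. and Patilea, V. (2025). Optimal inference for the mean of random functions. arXiv:2504.11025.

Kent, A., Berrett, T. B. and Yu, Y. (2024). Rate optimality and phase transition for user-level local differential privacy. arXiv:2405.11923.

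Priestley, M. B. and Chao, M. T. (1972). Non-parametric function fitting. *J. R. Stat. Soc. B* 34, 385–392.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Varshney, P., Thakurta, A. and Jain, P. (2022). (Nearly) optimal private linear regression via adaptive clipping. arXiv:2207.04686.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xue, G., Lin, Z. and Yu, Y. (2024). Optimal estimation in private distributed functional data analysis. arXiv:2412.06582.

# Appendices

## A Connections with relevant literature

Cai and Yuan (2011) established the sparse-to-dense transition without privacy. Our algorithm builds on the fresh-batch gradient descent and anisotropic Gaussian noise of Xue et al. (2024). Server weights that vary with frequency come from Cai et al. (2024b). Their one-round method allows $m$ to vary across servers and does not assume periodicity, so our results do not contain theirs. Their theorem for independent designs assumes uniform sampling and curves in an $\alpha$-Hölder ball, and its upper bound loses a fifth power of a logarithm besides $\log(1/\delta)$. Chen et al. (2026) compare smoothing before and after privatisation on a common grid. To our knowledge, the rates for $\gamma\le1/2$ and the corrected VCM rate have not appeared before.

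For finite-dimensional means, the cost of privacy is governed by the trace of the square root of the covariance (Aumüller et al., 2024; Dagan et al., 2024). Our elbow is the point at which that trace diverges. An error floor of the form $N_\epsilon^{-2\alpha}$ was found for user-level locally private density estimation by Kent et al. (2024).

The information bounds in Appendix B.2 follow known methods. Under concentrated DP they are an instance of the matrix inequality of Cai and Li (2026). The treatment of $\delta$ follows Cai et al. (2023, 2024a). We include a proof covering both notions.

Spacing weights go back to Priestley and Chao (1972), and Kassi and Patilea (2025) use design-dependent integration weights for non-private functional means. Lemma 5 uses the argument of Gallagher (1967). Shrinking clipping radii appear in Biswas et al. (2020) and Varshney et al. (2022). The role of symmetry in clipping bias is studied by Chen et al. (2020). The majority-ball rule is due to Nemirovski and Yudin; see Hsu and Sabato (2016).

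## B Technical details for Section 3

### B.1 Proof of Theorem 1

**Privacy.** We have $\sum_k\omega_k\le1$ and, by Cauchy–Schwarz, $\sum_k\omega_k^2\le C_A^{1/2}/m$. Lemma 5 therefore gives $\|y_j\|\le R_j$ in sparse blocks, for every record. In dense blocks this holds by clipping.

A record enters at most one message. Given the past, changing that record moves the mean of $(Z_{sj}/\sigma_{sj})_{j<t}$ by a squared distance of at most $\sum_j4LdR_j^2/\sigma_{sj}^2\le\epsilon_s^2$. All other kernels are unchanged. The facts in Section 2 give both privacy claims.

We now bound the risk. Until Step 5, implicit constants do not depend on $K\ge1$ or $\theta\le1/8$. If $J\le0$, then $\overline{\mathcal R}>(\theta/2)^{2\alpha}$ and the zero estimator suffices. Assume $J\ge1$, so that $\overline{\mathcal R}<1$.

**Step 1: Effective sample sizes.** The choice of $J$ and the hypothesis on $\kappa$ give

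$$
\overline{\mathcal R}\le\theta\eta_J^2,\qquad\kappa2^J\overline{\mathcal R}\le\theta,\qquad N_{\widetilde\epsilon}\ge\kappa^22^J/\theta. \tag{6}
$$

A minimiser $J^*$ in (3) has $2^{-2\alpha J^*}\le\overline{\mathcal R}$. Hence $J\le J^*$ and $V_J\le\overline{\mathcal R}$.

Dense blocks satisfy $I_j\ge I_j(w^*)/2$. Sparse blocks satisfy $I_j\ge I_{J-1}(w^*)/16$, and their $v_j$ sum to at most $4v_{J-1}$. Thus

$$
V:=\sum_{j<J}v_j/I_j\le66\,\overline{\mathcal R}. \tag{7}
$$

We also claim that

$$
I_j\gtrsim\theta^{-1/2}\kappa\,2^{(J-j)/4}\qquad(j<J). \tag{8}
$$

For sparse $j$ we have $v_j\ge1$, so $I_j\ge1/V\gtrsim\kappa2^J/\theta$. For dense $j$, put $x_s=2^{-(J-j)/2}n_s^2\widetilde\epsilon_s^{\,2}/(8d^22^j)$. Since $\sqrt{x_s}\le n_s/d$, we have $I_j\ge\sum_s(x_s\wedge\sqrt{x_s})$. The function $x\wedge\sqrt x$ is subadditive, and (6) gives $\sum_sx_s\ge\kappa^22^{(J-j)/2}/(8\theta)\ge1$. This proves (8).

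**Step 2: Deterministic contraction.** Let $q$ be as in Lemma 4, and define $(H\Delta)(x)=q(x)\Sigma\Delta(x)$. This operator is self-adjoint, with spectrum in $[c_*\lambda,\lambda]$ for constants $\lambda>0$ and $c_*\in(0,1)$ depending only on $L$. Set

$$
B=2(L+1)/c_*,\qquad B'=2^\alpha(B+L),\qquad C_0=B'+L+1,
$$

and choose $T$ with $(1-c_*)^TB'\le B/2$.

Write $\Delta=\beta^*-\beta$. During stage $t$, $\|\Delta-P_t\Delta\|=\|\beta^*-P_t\beta^*\|\le L\eta_t$. Call a step *accurate* if $\|\widehat\nabla-P_tH\Delta\|\le\lambda\eta_t$.

Suppose that $\|P_t\Delta\|\le B'\eta_t$ and the step is accurate. Then $\|\widehat\nabla/\lambda\|\le C_0\eta_t$, so the update is not clipped. The new error $\Delta^+$ satisfies

$$
\|P_t\Delta^+\|\le(1-c_*)\|P_t\Delta\|+(L+1)\eta_t\le B'\eta_t.
$$

After $T$ accurate steps, $\|P_t\Delta\|\le B\eta_t$. Hence $\|\Delta\|\le(B+L)\eta_t=B'\eta_{t+1}$, which starts the next stage. Initially $\|\Delta\|\le L\le B'\eta_1$.

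Consequently, as long as all earlier steps were accurate, the error during stage $t$ satisfies

$$
\|\Delta\|\le C_0\eta_t,\qquad\sup_x\|\Delta(x)\|\le\sum_j2^{j/2}\|\Delta_{[j]}\|\lesssim2^{t/2}\eta_t. \tag{9}
$$

The last inequality uses $\|\Delta_{[j]}\|\le L2^{-\alpha j}$ for $j\ge t$, and $\alpha>1/2$.

**Step 3: Existence of the batches.** Take $c_0^{-1}=T\lceil2\alpha+1\rceil\sum_{l\ge1}l2^{-l/16}$, so that $\sum_tTb_tp_t\le1$. Assign each index $(s,i)$ independently to at most one batch, with probability $p_t$ for each batch of stage $t$.

For $j<t$, $W_j(\mathcal B)$ is a sum of independent $[0,1]$ variables. By (8), its mean is $p_tdI_j\gtrsim\theta^{-1/2}2^{(J-j)/8}$. By the Chernoff bound, (4) fails somewhere with probability at most

$$
C\sum_{l\ge1}l\sum_{l'\ge l}\exp(-c\theta^{-1/2}2^{l'/8}).
$$

This is below one for small $\theta$. Fix an assignment satisfying (4).

**Step 4: Accuracy of one step.** Condition on a past in which every step was accurate, and consider one candidate in stage $t$. By Lemma 7, its mean is within $C\eta_t/K$ of $P_tH\Delta$.

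The same lemma, with $a_{sj}\le1$, bounds the sampling variance of block $j$ by $Cd(v_j+\eta_t^2)/W_j$. Since $a_{sj}d2^j/(w_{sj}\epsilon_s^2)\le n_s/\Lambda$, the Gaussian noise contributes

$$
W_j^{-2}\sum_sa_{sj}^2d2^j\sigma_{sj}^2\le\frac{4Ld^2R_j^2I_j}{\Lambda W_j^2}\le\frac{16LR_j^2}{\Lambda p_t^2I_j}.
$$

Moreover, $R_j^2/\Lambda\lesssim K^2(v_j+\kappa\eta_t^2+\kappa2^t\eta_t^2v_j)$. Put $l=J-t+1$. By (6)–(8), the total variance is at most

$$
\frac{CK^2}{p_t^2}\Big\{V+\kappa\eta_t^2\sum_{j<t}I_j^{-1}+\kappa2^t\eta_t^2V\Big\}
\lesssim K^22^{l/8}\big(\theta2^{-l}+\theta^{1/2}2^{-l/4}\big)\eta_t^2\lesssim K^2\theta^{1/2}\eta_t^2.
$$

Choose $K$ large and then $\theta$ small. By Markov's inequality, each candidate is within $\lambda\eta_t/3$ of $P_tH\Delta$ with probability at least $15/16$. The candidates are conditionally independent. More than half of them are therefore this close, except with probability at most $2^{b_t}16^{-b_t/2}=2^{-b_t}$.

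When more than half are close, the selected ball has radius at most $2\lambda\eta_t/3$ and contains a close candidate. The step is then accurate.

**Step 5: The risk.** If every step is accurate, the final error is at most $C_0\eta_J$. If the first inaccurate step is in stage $t$, clipping of the updates bounds the final error by $C_0\eta_t+TC_0\sum_{t'\ge t}\eta_{t'}\lesssim\eta_t$. Therefore

$$
\mathbb E\|\widetilde\beta-\beta^*\|^2\lesssim\eta_J^2+\sum_{t\le J}T2^{-b_t}\eta_t^2\lesssim\eta_J^2\lesssim\overline{\mathcal R},
$$

where the last inequality follows from the maximality of $J$. ∎

### B.2 Proof of Theorem 2

Let $J\ge1$ be the smallest integer with $V_J\ge2^{-2\alpha J}$, and put $r=2^J-1$. Evaluating (3) at $J-1$ gives

$$
\mathcal R\lesssim2^{-2\alpha J},\qquad r\lesssim\mathcal R^{-1/(2\alpha)}. \tag{10}
$$

**Step 1: Construction of the distributions.** With independent standard Gaussian vectors $\nu_j$, let

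$$
U=c_1\tau\sum_{j<J}2^{-(\gamma+1/2)j}\nu_j^\top\Phi_j.
$$

Then $\mathbb EU(x)^2\lesssim c_1^2\tau^2$, and

$$
\mathbb E\{U(x)-U(y)\}^2\lesssim c_1^2\tau^2\sum_j2^{-2\gamma j}(1\wedge4^j|x-y|^2)\lesssim c_1^2\tau^2|x-y|^{2\gamma}.
$$

For a small constant $c_1$, the process belongs to both noise classes.

Let $\beta^*=\Theta(\phi_1,\dots,\phi_r)^\top$, with $\Theta\in\mathbb R^{d\times r}$. Fix a constant $c_2\in(0,1]$ and put $\varrho_j=c_22^{-\alpha J}(d2^j)^{-1/2}$. Under the prior the entries of $\Theta$ are independent. Those in block $j$ have density $\varrho_j^{-1}\cos^2\{\pi u/(2\varrho_j)\}$ on $[-\varrho_j,\varrho_j]$, whose Fisher information is $\pi^2/\varrho_j^2$. Assumption 2(a) holds on the support, because $\sum_{j<J}2^{2\alpha j}d2^j\varrho_j^2\le c_2^2$.

**Step 2: The score of one record.** Let $\Psi=(\phi_\ell(X_k))\in\mathbb R^{m\times r}$. Let $\Gamma$ be the diagonal covariance of the coefficients of $U$, and put $\Omega=\Psi\Gamma\Psi^\top+\mathrm{Id}$. The score for $\Theta$ is

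$$
\mathsf S=Gz^\top,\qquad z=\Psi^\top\Omega^{-1}(Y-\Psi\Theta^\top G).
$$

Given $(G,X)$, we have $z\sim N(0,F)$ with $F=\Psi^\top\Omega^{-1}\Psi$. This matrix satisfies $F\preceq\Psi^\top\Psi$ and $\Gamma^{1/2}F\Gamma^{1/2}\preceq\mathrm{Id}$. Also $\mathbb E\Psi^\top\Psi=m\,\mathrm{Id}$ and $\operatorname{tr}(\Psi^\top\Psi)=mr$.

Let $\Xi=c_1^{-2}\Gamma+\mathrm{Id}/m$. It is diagonal, with entries $v_j/2^j$ in block $j$. With $\bar F=\mathbb EF$, the preceding bounds give

$$
\|\Xi^{1/2}\bar F\,\Xi^{1/2}\|_{\rm op}=\|\bar F^{1/2}\Xi\bar F^{1/2}\|_{\rm op}\le c_1^{-2}+1,\qquad\operatorname{tr}(\Xi F)\le(c_1^{-2}+1)r.
$$

Hence the normalised score $\widetilde{\mathsf S}=\mathsf S\,\Xi^{1/2}$ is centred and satisfies

$$
\mathbb E\langle u,\widetilde{\mathsf S}\rangle^2\lesssim\|u\|^2\qquad(u\in\mathbb R^{d\times r}). \tag{11}
$$

Given $(G,X)$, it is Gaussian with total variance at most $Cdr$.

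**Step 3: Information released by one server.** Fix $\Theta$. Let $\mathsf S_s=\sum_i\mathsf S_{si}$ be the score of $D_s$. Put $\mathsf M_s(Z)=\mathbb E_\Theta(\mathsf S_s\mid Z)$ and $\widetilde{\mathsf M}_s=\mathsf M_s\Xi^{1/2}$. We claim that

$$
\iota_s:=\mathbb E_\Theta\|\widetilde{\mathsf M}_s\|^2\lesssim n_s^2\epsilon_s^2. \tag{12}
$$

By the tower property, $\iota_s=\sum_i\mathbb EA_i$, where $A_i=\langle\widetilde{\mathsf M}_s(Z),\widetilde{\mathsf S}_{si}\rangle$. Let $Z'$ be a transcript generated after replacing record $(s,i)$ by an independent copy, and put $A_i'=\langle\widetilde{\mathsf M}_s(Z'),\widetilde{\mathsf S}_{si}\rangle$. The transcript $Z'$ has the law of $Z$ and is independent of $\widetilde{\mathsf S}_{si}$. Thus $\mathbb EA_i'=0$, and $\mathbb EA_i'^2\lesssim\iota_s$ by (11).

Under zFDP, given both datasets, the $\chi^2$ divergence between the laws of $Z$ and $Z'$ is at most $e^{\epsilon_s^2}-1\le2\epsilon_s^2$. Cauchy–Schwarz gives $\mathbb EA_i\lesssim\epsilon_s\sqrt{\iota_s}$, and (12) follows.

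Under approximate FDP, apply Definition 1 to the events $\{A_i>u\}$ and $\{A_i<-u\}$, given both datasets. Integrating over $0\le u\le u_0$ gives

$$
\mathbb EA_i\le2\epsilon_s\mathbb E|A_i'|+2\delta_su_0+\mathbb E(|A_i|-u_0)_++\mathbb E(|A_i'|-u_0)_+.
$$

By Step 2, $\|\widetilde{\mathsf S}_{si}\|$ has $\psi_2$ norm at most $C\sqrt{dr}$. By Step 2 and Jensen's inequality, $\|\widetilde{\mathsf M}_s\|$ has $\psi_2$ norm at most $C\sqrt{n_sdr}$. So $A_i$ and $A_i'$ have $\psi_1$ norms at most $u_1=Cdr\sqrt{n_s}$.

Take $u_0=u_1\log(e/\delta_s)$, or let $u_0\to\infty$ if $\delta_s=0$. By (5) and (10),

$$
\iota_s\lesssim n_s\epsilon_s\sqrt{\iota_s}+n_s^{3/2}dr\,\delta_s\log(e/\delta_s)\lesssim n_s\epsilon_s\sqrt{\iota_s}+n_s^2\epsilon_s^2.
$$

This proves (12) in both cases.

Now let $\iota_{sj}$ be the expected squared norm of block $j$ of $\widetilde{\mathsf M}_s$, averaged over the prior. By (12), $w_{sj}=\iota_{sj}/(Cn_s^2\epsilon_s^2)$ is an allocation for a suitable $C$. By Jensen's inequality and (11), $\iota_{sj}\lesssim n_sd2^j$. Therefore

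$$
\sum_s\iota_{sj}\lesssim d^22^jI_j(w). \tag{13}
$$

**Step 4: The van Trees inequality.** Given $\Theta$ and $Z$, the datasets $D_1,\dots,D_S$ are independent. Indeed, they are independent initially, and conditioning on a new message changes only the conditional law of its speaker's dataset. For any entry $a$ and $s\ne s'$, it follows that

$$
\mathbb E_\Theta\mathsf M_{s,a}\mathsf M_{s',a}=\mathbb E_\Theta\mathsf S_{s,a}\mathsf S_{s',a}=0.
$$

We may assume that the estimator $\widetilde\Theta$ lies in the support of the prior density $p$. Integration by parts, as in Gill and Levit (1995), gives

$$
\mathbb E\Big[(\widetilde\Theta_a-\Theta_a)\Big\{\sum_s\mathsf S_{s,a}+\partial_a\log p(\Theta)\Big\}\Big]=1.
$$

Conditioning on $(\Theta,Z)$ replaces $\mathsf S_s$ by $\mathsf M_s$. For $a$ in block $j$, Cauchy–Schwarz and the orthogonality above yield

$$
\mathbb E(\widetilde\Theta_a-\Theta_a)^2\ge\Big(\sum_s\mathbb E\mathsf M_{s,a}^2+\pi^2/\varrho_j^2\Big)^{-1}.
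$$

Sum over the $d2^j$ entries of the block, using convexity of $1/x$ and (13). The Bayes risk of block $j$ is at least

$$
\frac{(d2^j)^2}{(2^j/v_j)\sum_s\iota_{sj}+\pi^2d2^j/\varrho_j^2}\gtrsim\frac{v_j}{I_j(w)}\wedge2^{-2\alpha J}.
$$

The sum over $j<J$ is $\gtrsim V_J\wedge2^{-2\alpha J}=2^{-2\alpha J}\gtrsim\mathcal R$. This proves part 2 and the first bound in part 1.

**Step 5: The remaining term under zFDP.** For arbitrary $D,D'$, expand $\mathrm{KL}\{Q(\cdot\mid D)\,\|\,Q(\cdot\mid D')\}$ by the chain rule. The terms from messages of server $s$ sum to $\mathrm{KL}\{Q(\cdot\mid D)\,\|\,Q(\cdot\mid D_{-s},D_s')\}$, which is at most $n_s^2\epsilon_s^2/2$. By convexity, the mutual information between $\beta^*$ and $Z$ is thus at most $d^2N_\epsilon/2$ under any prior.

Let $j\ge0$ be smallest with $d2^j\ge32(1+d^2N_\epsilon)$, so that $2^j\lesssim1+dN_\epsilon$. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{d2^j/8}$ sign matrices of size $d\times2^j$ with pairwise Hamming distance at least $d2^j/8$. Multiply them by $2^{-\alpha j}(d2^j)^{-1/2}$ and use them as $\beta^*_{[j]}$, with all other blocks zero.

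These functions satisfy Assumption 2(a), and their squared distances are at least $2^{-2\alpha j}/2$. By Fano's inequality, any test among them errs with average probability at least $3/4$. The risk is therefore $\gtrsim(1+dN_\epsilon)^{-2\alpha}$. ∎

### B.3 Proof of Proposition 3

For part 1, concavity shows that averaging an allocation over servers cannot decrease any $I_j$. We may thus take $w_{sj}=w_j$, in which case $1/I_j=N^{-1}\vee2^j/(w_jN_\epsilon)$. By Cauchy–Schwarz, the minimum of $\sum_j2^jv_j/w_j$ is $(\sum_j\sqrt{2^jv_j})^2$. For $J\ge1$ this gives

$$
V_J\asymp\frac{2^J}{mN}+\frac{4^J}{mN_\epsilon}+\frac{\tau^2}N+\frac{\tau^2}{N_\epsilon}\Big(\sum_{j<J}2^{(1/2-\gamma)j}\Big)^2.
$$

Set each of the four terms to zero at $J=0$. Each is nondecreasing in $J$, so we may balance each against $2^{-2\alpha J}$ separately and use the smallest of the four minimisers. The squared sum is of order $1$, $J^2$ or $2^{(1-2\gamma)J}$ when $\gamma$ is above, at or below $1/2$, respectively. This gives the stated rate.

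For part 2, put $r=2^{J-1}$. Blocks $0$ and $J-1$ show that $V_J\gtrsim\tau^2/\bar I(1)+r/\{m\bar I(r)\}$. Conversely, take $w_{sj}=c\{2^{-(\gamma-1/2)j}+2^{j-J}\}$, omitting the first summand if $\tau=0$. Then $I_j\gtrsim\bar I(r)$, and $I_j\gtrsim2^{-(\gamma+1/2)j}\bar I(1)$ if $\tau>0$. Summing geometric series gives the reverse inequality. Since $\bar I(2r)\asymp\bar I(r)$, restricting $r$ to powers of two changes only constants.

For part 3, the bound $I_j\le N_\epsilon/2^j$ gives $\mathcal R\gtrsim1\wedge\{\tau^2/N_\epsilon+(mN_\epsilon)^{-\alpha/(\alpha+1)}\}$. Under either condition, this is at least $1\wedge N_\epsilon^{-2\alpha}$. ∎

### B.4 Auxiliary results

**Lemma 4.** *If $C_A=C_A(L)\ge1$ is large enough, there is a function $q$ with $1/(2L^2)\le q\le C(L)$ such that, for every $k$ and every integrable $\varphi$,*

$$
\mathbb E\,\omega_k\varphi(X_k)=\frac1m\int q\varphi,\qquad\mathbb E\,\omega_k^2|\varphi(X_k)|\lesssim\frac1{m^2}\int|\varphi|.
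$$

*Proof.* Take $q(x)=mf(x)\mathbb E(\omega_1\mid X_1=x)$. If $m=1$, then $\omega_1=1$ and $q=f$. For $m\ge2$,

$$
(1-Lu)_+^{m-1}\le\mathbb P(h_1>u\mid X_1)\le e^{-(m-1)u/L}.
$$

Thus $\mathbb E(h_1\mid X_1)\ge1/(Lm)$, and $\mathbb E(h_1^p\mid X_1)\lesssim m^{-p}$ for $p=1,2,3$. This gives both upper bounds.

Deleting $X_1$ merges two arcs and can only increase the sum of cubed lengths. The moment bound for $m-1$ points then gives $\mathbb E(\sum_kh_k^3\mid X_1)\lesssim m^{-2}$. By the Markov and Cauchy–Schwarz inequalities, $\mathbb E(h_1-\omega_1\mid X_1)\lesssim C_A^{-1/2}/m$. This is at most $1/(2Lm)$ for large $C_A$. ∎

**Lemma 5.** *For all points $X_k$, all real $c_k$ and all $j\ge0$,*

$$
\sum_{j'\le j}\Big\|\sum_k\omega_kc_k\Phi_{j'}(X_k)\Big\|^2\le8\pi\sum_k\omega_k(1+2^j\omega_k)c_k^2.
$$

*Proof.* We may assume $\omega_k=h_k$ and discard arcs of length zero. Let $u$ have unit norm and lie in the span of blocks $0,\dots,j$, so that $\|u'\|\le2\pi2^j$. The fundamental theorem of calculus gives

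$$
u(X_k)^2\le h_k^{-1}\int_{\mathcal A_k}u^2+2\int_{\mathcal A_k}|uu'|.
$$

Taking square roots and applying Cauchy–Schwarz,

$$
\Big|\sum_kh_kc_ku(X_k)\Big|\le\Big(\sum_kh_kc_k^2\Big)^{1/2}+\Big(4\pi2^j\sum_kh_k^2c_k^2\Big)^{1/2}.
$$

Square this and take the supremum over $u$. ∎

**Lemma 6.** *For a dense block $j$, let $\zeta_j=\sum_k\omega_k\{U(X_k)+\xi_k\}\Phi_j(X_k)$. Conditionally on any $X_1,\dots,X_m$, we have $\big\|\,\|\zeta_j\|\,\big\|_*^2\lesssim v_j$.*

*Proof.* For any measure $\nu$, the triangle inequality in $L^1(\mathbb P)$ or in $\psi_1$ gives

$$
\Big\|\Big(\int W_x^2\,\nu(dx)\Big)^{1/2}\Big\|_*^2\le\int\|W_x\|_*^2\,\nu(dx). \tag{14}
$$

In both classes, $\|\sum_kc_k\xi_k\|_*^2\lesssim\sum_kc_k^2$ (for $\psi_2$, see Vershynin, 2018, Proposition 2.6.1).

We may assume $\sum_kh_k^3\le C_Am^{-2}$, since otherwise $\zeta_j=0$. As $\sum_kh_k=1$, Jensen's inequality gives $\sum_kh_k^{1+p}\lesssim m^{-p}$ for $0\le p\le2$. By (14), the measurement errors contribute at most $C2^j\sum_kh_k^2\lesssim2^j/m$.

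Let $\bar U$ equal $U(X_k)$ on $\mathcal A_k$. For $u$ of unit norm in block $j$,

$$
\Big|\sum_kh_kU(X_k)u(X_k)-\int\bar Uu\Big|\le\sum_k|U(X_k)|\,h_k\int_{\mathcal A_k}|u'|\le2\pi2^j\Big(\sum_kh_k^3U(X_k)^2\Big)^{1/2}.
$$

Hence

$$
\Big\|\sum_kh_kU(X_k)\Phi_j(X_k)\Big\|\le\|U_{[j]}\|+\|\bar U-U\|+2\pi2^j\Big(\sum_kh_k^3U(X_k)^2\Big)^{1/2}.
$$

We bound the squared $*$-norm of each term by (14), using $2^j\le m$.

- The third term gives at most $C\tau^24^j/m^2\lesssim2^j/m$.
- The second gives at most $C\tau^2\sum_kh_k^{1+2\gamma}\lesssim\tau^22^{-2\gamma j}$.
- For the first, $\|U_{[0]}\|\le\|U\|$. If $j\ge1$, every frequency $\ell$ in block $j$ has $|e^{2\pi\mathrm i\ell2^{-j-1}}-1|\ge1$, so $\|U_{[j]}\|\le\|U(\cdot+2^{-j-1})-U\|$. Both cases give at most $C\tau^22^{-2\gamma j}$.

Each contribution is $\lesssim v_j$. ∎

**Lemma 7.** *Fix a stage $t$ and a deterministic $\beta$ satisfying (9). Let $K$ be large enough. With constants independent of $K$ and $\theta$, the following hold.*

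1. *Every record satisfies $\mathbb E\|Gy_j^\top\|^2\lesssim d(v_j+\eta_t^2)$ for $j<t$.*
2. *The mean of every candidate is within $C\eta_t/K$ of $P_tH\Delta$.*

*Proof.* Put $g=G^\top\Delta$ and $z_j=\sum_k\omega_kg(X_k)\Phi_j(X_k)$. Let $E_j=\mathbb E(\|z_j\|^2\mid G)$. Lemmas 4 and 5, Assumption 1 and Minkowski's inequality give

$$
\sum_{j\text{ dense}}E_j\lesssim\|g\|^2,\qquad\mathbb E\|g\|^2\lesssim\eta_t^2,\qquad\mathbb E\|g\|^4\lesssim\kappa\eta_t^4. \tag{15}
$$

For dense $j$, part 1 follows from $\|y_j\|\le\|z_j\|+\|\zeta_j\|$, (15) and Lemma 6. For sparse $j$, Lemmas 4 and 5 give $\mathbb E\|y_j\|^2\lesssim(2^j/m)(1+\eta_t^2)\lesssim v_j$.

For part 2, Lemma 4 shows that without clipping $\mathbb EGy_j^\top$ would equal $(H\Delta)_{[j]}$. Let $\chi_R(z)=z-\operatorname{clip}_R(z)$. This map is odd and 1-Lipschitz, and it vanishes on the ball of radius $R$. Consequently,

$$
\|\chi_R(z+\zeta)-\chi_R(\zeta)\|\le\|z\|(\|z\|+\|\zeta\|)/R. \tag{16}
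$$

For any vector-valued function $F$, Cauchy–Schwarz applied to each column gives

$$
\|\mathbb E\,GF(G)^\top\|^2\le L\,\mathbb E\|F(G)\|^2. \tag{17}
$$

*Noise alone.* We claim that, for dense $j$ and all $x,k$,

$$
\|\mathbb E\chi_{R_j}(\zeta_j)\|\lesssim v_j^{1/2}\eta_t/K,\qquad|\mathbb E\chi_M(U(x)+\xi_k)|\lesssim\eta_t/K. \tag{18}
$$

In the symmetric class both expectations vanish. In the sub-Gaussian class, Lemma 6 and tail integration give these bounds with $e^{-cK^2\Lambda}$ in place of $\eta_t/K$. By (6), $2^J\le N_\epsilon\le e^\Lambda$, so $\eta_t\ge e^{-\alpha\Lambda}$. Since $\Lambda\ge1$, (18) follows for large $K$.

*Dense blocks.* The bias of a record is $-\mathbb E\,G\chi_{R_j}(z_j+\zeta_j)^\top$. By (16), Cauchy–Schwarz given $G$, and Lemma 6,

$$
\big\|\mathbb E\{\chi_{R_j}(z_j+\zeta_j)-\chi_{R_j}(\zeta_j)\mid G\}\big\|^2\lesssim\frac{E_j(v_j+E_j)}{R_j^2}\lesssim\frac{E_j}{K^2}\Big(1+\frac{\|g\|^2}{\kappa\eta_t^2}\Big).
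$$

By (17) and (18), the squared bias in block $j$ is at most

$$
CK^{-2}\Big[\mathbb E\Big\{E_j\Big(1+\frac{\|g\|^2}{\kappa\eta_t^2}\Big)\Big\}+v_j\eta_t^2\Big].
$$

This bound is the same for all records, so it also holds for any convex combination of them. By (15) and $\sum_{j\text{ dense}}v_j\lesssim1$, its sum over dense blocks is $\lesssim\eta_t^2/K^2$.

*Sparse blocks.* By Lemma 4, the bias of a record is $-\mathbb E\,Gb_{[j]}$, where

$$
b(x)=\frac{q(x)}m\sum_k\mathbb E\{\chi_M(g(x)+U(x)+\xi_k)\mid G\}
$$

does not depend on $j$. By (16) and (18), $|b(x)|\lesssim|g(x)|(1+|g(x)|)/M+\eta_t/K$. By (9),

$$
\mathbb E\int g^4\lesssim\kappa\int\|\Delta(x)\|^4\,dx\lesssim\kappa2^t\eta_t^4.
$$

The choice of $M$ therefore gives $\mathbb E\|b\|^2\lesssim\eta_t^2/K^2$. By (17) and Bessel's inequality, the squared biases of one record sum over sparse blocks to at most $C\eta_t^2/K^2$.

Finally, the aggregation weights $a_{sj}/W_j(\mathcal B)$ are the same in all sparse blocks, because $w_{sj}/2^j$ is. By convexity, the same bound holds for the candidate. ∎

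## C Technical details for Sections 4 and 5

### C.1 Proof of Corollary 1

With $G=1$ we may take $\kappa=1$. Then $\overline{\mathcal R}\asymp\mathcal R+(1+N_\epsilon)^{-2\alpha}$, so Theorems 1 and 2 match in the symmetric class. The explicit rate follows from Proposition 3. The bounds in part 2 follow in the same way, since rescaling all budgets by a constant changes $\mathcal R$ by at most a constant factor.

It remains to check the inclusion. Xue et al. (2024) assume sub-Gaussian errors and a density bounded above and below. Their mean, and almost surely their $U$, satisfy $\sum_\ell\ell^{2\alpha}\langle\cdot,\phi_\ell\rangle^2\le C$ with $\alpha>1$. For the mean this is Assumption 2(a). For $U$ it gives $\|U_{[j]}\|\lesssim2^{-\alpha j}$. Hence $U$ is uniformly bounded and

$$
|U(x)-U(y)|\lesssim\sum_j2^{(1/2-\alpha)j}(1\wedge2^j|x-y|)\lesssim|x-y|^\gamma
$$

for any $\gamma$ with $1/2<\gamma<1\wedge(\alpha-1/2)$. ∎

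### C.2 Proof of Corollary 2

Part 1 follows from Theorems 1 and 2 and Proposition 3.3.

For the upper bound in part 2, take expectations in the Sobolev constraint on $G^\top\beta^*$. This gives

$$
L^{-1}\sum_j2^{2\alpha j}\|\beta^*_{[j]}\|^2\le\mathbb E\sum_j2^{2\alpha j}\|G^\top\beta^*_{[j]}\|^2\lesssim1.
$$

After enlarging $L$, the class $\mathcal P_0$ is therefore contained in our sub-Gaussian class with $\tau=0$ and $\kappa=d$.

Run the approximate-DP version of Algorithm 1. Its value of $N_{\widetilde\epsilon}$ is at least $N'/4$. Proposition 3.1 and the hypotheses give $\overline{\mathcal R}\lesssim\mathcal R_0(N')\le cd^{-2}$. Since $\alpha>1$, we have $d\overline{\mathcal R}^{1-1/(2\alpha)}\le d\overline{\mathcal R}^{1/2}\le1$ for small $c$. Theorem 1 gives the upper bound.

For the lower bound, we place the construction of Appendix B.2 inside $\mathcal P_0$. Let $O$ be the orthogonal discrete cosine matrix, whose entries are at most $\sqrt{2/d}$ in absolute value. Let $G$ be $\sqrt d$ times a uniformly chosen column of $O$. Then $\Sigma=\mathrm{Id}$, and the entries of $G$ are bounded by $\sqrt2$.

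Apply Steps 1–4 of Appendix B.2 with $\tau=0$ to the covariate $O^\top G$ and the parameter $O^\top\beta^*$. This rotation preserves the model and the loss.

On the support of the prior, each coordinate of $O^\top\beta^*$ has Sobolev norm at most $c_2/\sqrt d$. Hence $\beta^*$, and so each of its coordinates, has Sobolev norm at most $c_2$. The same holds for $G^\top\beta^*$, which is $\sqrt d$ times one coordinate of $O^\top\beta^*$. Its supremum norm is at most $Cc_2$. For small $c_2$ the prior is therefore supported in $\mathcal P_0$, and the risk is $\gtrsim\mathcal R(\boldsymbol\epsilon)\asymp\mathcal R_0(N_\epsilon)$. ∎
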